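\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\vps}{\varepsilon}
\newcommand{\wD}{\widetilde D}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title[Arellano-Bond or Fixed Effects]{Arellano-Bond or Fixed Effects: Minimax Bounds for Linear Panel Models with a Bounded Predetermined Regressor}
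\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theory of the Arellano-Bond LASSO estimator gives the rate $\sqrt{NT}$ when the regressors have short memory around deterministic trends. Policies that persist and respond to past shocks fall outside this theory. We study what any estimator can achieve for them. The model has unit and time effects, martingale difference errors, and one bounded predetermined regressor. The law of the regressor is known and arbitrary, subject to having within variation of order $T$. Let $I$ be the squared distance from the centered regressor to the martingales, and let $\Gamma$ bound its summed covariances with past errors. If $\Gamma\le\sqrt T/\log(NT)$, the minimax error has order $\min\{(NI)^{-1/2},(NT)^{-1/2}+\Gamma/T\}$. This order is attained by the better of optimally instrumented Arellano-Bond and uncorrected fixed effects. For larger $\Gamma$, the better of the two is optimal up to a logarithmic factor. The lower bound holds even if the errors are known to be i.i.d.\ standard normal, and it carries over to models with a lagged outcome. Under normal errors we also find exact constants in two regimes. A policy rolled out over $L$ periods has $I<L$, however long the panel.
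\end{abstract}

\maketitle

\section{Introduction}

Panels that follow $N$ units for $T$ periods are a standard tool for policy evaluation. Policies are often adopted in response to past outcomes, so they are predetermined and not strictly exogenous. This feedback biases the fixed effects estimator (FE). The usual remedy is the Arellano-Bond estimator (AB), which removes the unit effects by a forward transformation and uses the history of the regressors as instruments \citep{AB91,ABo95}.

\citet{CFHW}, hereafter CFHW, adapt AB to long panels by estimating the optimal instrument with LASSO in each period. Their Theorem 3.2 gives asymptotic normality at the rate $\sqrt{NT}$, and they show efficiency in the Gaussian autoregression. Their assumptions include summable feedback, a strong first stage, and short memory of the regressors around deterministic trends. Most regressors in their application are staggered policy indicators. The theory covers such indicators as unit-specific deterministic trends, which excludes feedback, while the application treats them as predetermined. CFHW leave the analysis of weak identification, which persistence can cause, as an open problem.

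This paper asks how far their rate and their variance can be improved, by any method, once short memory is dropped. We fix an arbitrary law for one bounded regressor with within variation of order $T$, and reveal this law to the econometrician. The feedback is unknown. Its size is limited by the summability condition of CFHW, with a bound $\Gamma$ that may be infinite. For $\Gamma\le\sqrt T/\log(NT)$, the minimax error has order
\begin{equation}\label{rate}
r(\Gamma):=\min\Big\{\frac1{\sqrt{NI}},\ \frac1{\sqrt{NT}}+\frac\Gamma T\Big\},
\end{equation}
where $I$ is the squared distance from the centered regressor to the space of martingales. The first term is the standard error of AB with the optimal instrument. The second is the error of FE without bias correction. Nonlinear moment conditions, likelihood methods and bias corrections cannot improve the worst-case order, even when the error distribution is known.

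Efficiency bounds under feedback are well developed for fixed $T$. \citet{Ch92} derived the bound for sequential moment restrictions, which is the source of the quantity $I$; see also \citet{Ha97}. \citet{AS95} showed that uncorrelated errors supply further, quadratic restrictions. The closest work is \citet{BDG25}, who characterize all feedback-robust moment conditions and the associated efficiency bound for a parametric outcome model. These bounds are local and concern regular estimators. They do not describe the attainable error when the information is small or zero. For large $T$, \citet{HK02} obtain the bound for the stationary autoregression, and \citet{AA03} and \citet{Ph26} study the bias of AB. Selection on past shocks in difference-in-differences is analyzed by \citet{AC85}, \citet{GSW22} and \citet{Bo26}, and \citet{AH23} give guarantees for synthetic control under such selection. We know of no earlier minimax bound that holds for each regressor law and uniformly in $N$ and $T$.

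The paper has four main results, all in the setting just described. First, we prove \eqref{rate}, and for larger $\Gamma$ we prove bounds that differ by at most a factor of order $\log(NT)$. It follows that when $\Gamma>0$ is fixed and $N/T\to\infty$, some estimator attains the rate $\sqrt{NT}$ if and only if $I$ has order $T$. A strong first stage is thus necessary for every method.

Second, we find constants under standard normal errors when $(NI)^{-1/2}$ is of smaller order than both $\Gamma/T$ and $1/\{\sqrt T\log(NT)\}$. The shortest fixed-length 95\% interval has asymptotic half-length $1.960/\sqrt{NI}$ if $I\gg T/\sqrt N$, and $1.645/\sqrt{NI}$ if $I\ll T/\sqrt N$. So AB is exactly optimal in the first regime and can be shortened by 16\% in the second.

Third, with unrestricted feedback, the smallest honest confidence sets have measure of order $\min\{(NI)^{-1/2},N^{-1/4}T^{-1/2}\}$. They shrink with $N$ even when $I=0$.

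Fourth, we specialize to staggered adoption. A rollout over $L$ periods has $I<L$. If adoption dates are uniform and $N/T\to\infty$, any fixed $\Gamma>0$ doubles the best attainable variance in long panels. If half of the units adopt at the midpoint and the others never do, the minimax error under normal errors and unrestricted feedback has order $(T\log N)^{-1/2}$.

The lower bounds rest on one construction. For any bounded martingale regressor, we build feedback under which the effects $\delta$ and $-\delta$ generate almost the same data. The errors remain exactly normal and the regressor keeps its law. The construction matches many Hermite coefficients, a device that we take from \citet{LNS99} and \citet{CL11}. The new difficulty is that the matching must respect the order of time.

\subsection*{Notation} We write $|v|$ for the Euclidean norm, $\|X\|_p=(\E|X|^p)^{1/p}$, $a\wedge b=\min(a,b)$ and $1/0=\infty$. The standard normal distribution function is $\Phi$, and $\mathrm{TV}$ is total variation distance. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\lesssim$, $\asymp$ and $O_\P$, depend only on $\kappa$ in Assumption \ref{a2}. We drop the index $i$ for a generic unit.

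\subsection*{Outline} Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the general results, Section \ref{sec:stag} applies them to staggered adoption, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Model and Estimators}\label{sec:model}

\subsection{Basic Model}
We observe $(Y_{it},D_{it})$ for $1\le i\le N$ and $1\le t\le T$, where
\begin{equation}\label{model}
Y_{it}=\alpha_i+\gamma_t+\theta D_{it}+\vps_{it}.
\end{equation}
The effect $\theta$ and the time effects $\gamma_t$ are unrestricted constants. Let $Y_i,D_i,\vps_i\in\mathbb R^T$ collect the time series of unit $i$.

\begin{Assumption}[Data Generating Processes]\label{a1}
The vectors $(\alpha_i,D_i,\vps_i)$ are i.i.d.\ over $i$, and:
\begin{enumerate}
\item[(i)] $D$ has law $\mu$ on $[0,1]^T$.
\item[(ii)] With $\mathcal F_t=\sigma(\alpha,D_1,\dots,D_t,\vps_1,\dots,\vps_{t-1})$, we have $\E(\vps_t\mid\mathcal F_t)=0$ and $\E(\vps_t^4\mid\mathcal F_t)\le3$, and $\E\vps_t^2$ does not depend on $t$.
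\item[(iii)] $\sum_{j=1}^{T-1}\max_{1\le t\le T-j}|\E(D_{t+j}\vps_t)|\le\Gamma$, where $0\le\Gamma\le\infty$.
\end{enumerate}
\end{Assumption}

Let $\cP=\cP(\mu,\Gamma)$ be the class of models that satisfy Assumption \ref{a1}. Let $\cG=\cG(\mu,\Gamma)$ be the subclass in which $\alpha\sim\mathrm N(0,1)$ and $\vps_t\mid\mathcal F_t\sim\mathrm N(0,1)$ for every $t$. Parts (ii) and (iii) correspond to Assumptions 3.2(ii) and 3.2(iv) of CFHW. We do not impose their conditions of trend stationarity and short memory, so our lower bounds limit extensions of their theorem and do not contradict it.

\begin{Definition}[Minimax Error]
For a class $\mathcal Q$ of models, $\cR(\mathcal Q)$ is the infimum of the numbers $a$ for which some estimator satisfies $\P(|\widehat\theta-\theta|\le a)\ge0.95$ throughout $\mathcal Q$. The estimator may depend on $\mu$ and $\Gamma$.
\end{Definition}

Thus $\cR$ is the half-length of the shortest fixed-length 95\% confidence interval, a criterion studied by \citet{Do94}.

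\begin{Remark}[Lagged Outcomes]
Add $\beta Y_{i,t-1}$ to \eqref{model} and set $Y_{i0}=0$. For fixed $\beta$, the map $Y_{it}\mapsto Y_{it}-\beta Y_{i,t-1}$ is one-to-one and returns \eqref{model}. All our lower bounds therefore hold in the dynamic model, whether or not $\beta$ is known. The upper bounds are proved for \eqref{model}, or equivalently for known $\beta$. \qed
\end{Remark}

\subsection{Two Benchmark Estimators}
Let $A$ be the $(T-1)\times T$ matrix of forward orthogonal deviations,
$$(Av)_t=c_t\Big(v_t-\frac1{T-t}\sum_{s>t}v_s\Big),\qquad c_t^2=\frac{T-t}{T-t+1}.$$
Its rows are orthonormal, and $A^\top A$ subtracts the time average. Put $\wD=D-\E D$ and $\cD_t=\sigma(D_1,\dots,D_t)$, with $\cD_0$ trivial, and write $\E_t=\E(\cdot\mid\cD_t)$. Define
$$Z_t=\E_t(A\wD)_t,\qquad I=\E|Z|^2,\qquad W=\E|A\wD|^2 .$$
These objects depend only on $\mu$, and $0\le I\le W\le T/4$. With homoskedastic errors of unit variance, $Z_t$ is the optimal instrument among functions of the regressor history, and $I$ is the information per unit in the restrictions $\E_t(A\vps)_t=0$ \citep{Ch92}. The within variation $W$ is its counterpart under strict exogeneity.

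\begin{Definition}[Oracle AB and FE]
For instruments $V_i\in\mathbb R^{T-1}$ with sample mean $\bar V$, let
$$\widehat\theta(V)=\frac{\sum_i(V_i-\bar V)^\top AY_i}{\sum_i(V_i-\bar V)^\top AD_i},$$
taken to be zero if the denominator vanishes. Set $\widehat\theta_{AB}=\widehat\theta(Z)$ and $\widehat\theta_{FE}=\widehat\theta(AD)$.
\end{Definition}

When $Z_t$ is linear in $(1,D_1,\dots,D_t)$, $\widehat\theta_{AB}$ is the second step of AB-LASSO evaluated at the population first stage.

\begin{Assumption}[Within Variation]\label{a2}
For a fixed $\kappa>0$, $W\ge\kappa T$. Both $N$ and $T$ exceed a sufficiently large constant that depends only on $\kappa$.
\end{Assumption}

This condition gives FE the rate $\sqrt{NT}$ under strict exogeneity. Any slower rate below is therefore due to feedback. Assumption \ref{a2} is maintained from now on.

\section{Main Theorems}\label{sec:main}

\subsection{Least Favorable Feedback}\label{sec:lf}
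Lagged levels are known to be uninformative instruments for a random walk \citep{BB98}. The following elementary dual formula for Chamberlain's information quantifies that observation.

\begin{Proposition}[Distance to the Martingales]\label{dist}
We have $I=\min_M\sum_{t=1}^T\E(\wD_t-M_t)^2$, where $M$ ranges over square integrable $(\cD_t)$-martingales with $M_0=0$. For every $K\ge2$ there is such a martingale with
\begin{equation}\label{bm}
|M_t-M_{t-1}|\le1,\qquad|M_t|\le K+1,\qquad\sum_{t=1}^T\E(\wD_t-M_t)^2\le\Big(\frac{K+1}{K-1}\Big)^2I .
\end{equation}
\end{Proposition}

Unit effects absorb the part of the regressor that is constant over time. The next lemma shows that feedback can absorb its whole martingale part. Let $\Pi$ be the law under which $D\sim\mu$ and $x=(x_0,\dots,x_T)$ is an independent standard normal vector.

\begin{Lemma}[Symmetrizing Feedback]\label{key}
Let $M$ be a $(\cD_t)$-martingale with $M_0=0$ that satisfies the first two bounds in \eqref{bm}, and put $H=(M_T-M_t)_{t=0}^T$. There are $c,C>0$, depending only on $K$, with the following property. For every $\delta\ge0$ and integer $m\ge1$ with $m\delta\sqrt T\le c$, there is a law of $(x,D)$, with $\Pi$-density between $1/2$ and $3/2$, under which:
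\begin{enumerate}
\item[(i)] $D\sim\mu$, and for $0\le t\le T$, $x_t$ is $\mathrm N(0,1)$ and independent of $(x_0,\dots,x_{t-1},D_1,\dots,D_t)$.
\item[(ii)] The vector $\xi=x-\delta H$ satisfies $\mathrm{TV}\{(\xi,D),(-\xi,D)\}\le C\delta^2Te^{-m}$.
\item[(iii)] The $\Pi$-density $g$ of $(\xi,D)$ satisfies $\E_\Pi(g-1)^2\le C\delta^4T^2$.
\item[(iv)] $|\E(D_sx_t)|\le C(\delta+\delta^2Te^{-m})$ for all $s$ and $t$.
\end{enumerate}
If $M$ moves only at one nonrandom date, it is enough that $\sqrt m\,\delta\sqrt T\le c$.
\end{Lemma}

Part (i) says that the law is a causal coupling in the sense of \citet{La18}. To see its use, suppose that $\wD_t=M_t$, and take $\alpha=-x_0$, $\vps_t=x_t$, $\theta=\delta$ and $\gamma_t=-\delta\E D_t$. Then
$$Y_t=\delta M_t+x_t-x_0=\xi_t-\xi_0 .$$
By (ii), $(Y,D)$ has almost the same law as $(-Y,D)$, which follows the model with $\theta=-\delta$.

A first-order construction gives only (iii). This hides the effect when $N\delta^4T^2$ is small, but beyond that point the feedback shows in the second moments of the data. Part (ii) says that the sign of the effect remains hidden, up to an exponentially small error.

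\subsection{Minimax Rates and Constants}\label{sec:rates}
Recall $r(\cdot)$ from \eqref{rate}, and let $\Gamma_*=\sqrt T/\log(NT)$.

\begin{Theorem}[Minimax Rate]\label{T1}
Under Assumption \ref{a2}, for every $0\le\Gamma\le\infty$,
$$c\,r(\Gamma\wedge\Gamma_*)\le\cR(\cG)\le\cR(\cP)\le C\,r(\Gamma\wedge\sqrt T).$$
The upper bound is attained by $\widehat\theta_{AB}$ or by $\widehat\theta_{FE}$.
\end{Theorem}

The two rates coincide if $\Gamma\le\Gamma_*$ or if $NI\ge T\log^2(NT)$, and their ratio never exceeds $\log(NT)$. Proposition \ref{block} shows that the lower bound for $\cG$ is false without some logarithmic factor.

\begin{Theorem}[Sharp Constants]\label{T2}
Consider a sequence of $(N,T,\mu,\Gamma)$ that satisfies Assumption \ref{a2} and $(\Gamma\wedge\Gamma_*)\sqrt{NI}/T\to\infty$. Every limit point of $\sqrt{NI}\,\cR(\cG)$ lies in $[\Phi^{-1}(0.95),\Phi^{-1}(0.975)]$. Moreover,
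$$\sqrt{NI}\,\cR(\cG)\to\begin{cases}\Phi^{-1}(0.975)\approx1.960&\text{if }\sqrt NI/T\to\infty,\\ \Phi^{-1}(0.95)\approx1.645&\text{if }\sqrt NI/T\to0.\end{cases}$$
The first limit is attained by $\widehat\theta_{AB}$.
\end{Theorem}

In the second regime, a quadratic moment condition reduces the problem to two candidate values, which are estimated more precisely than AB estimates $\theta$. The AB moments are needed only to choose between them. This choice can fail in only one direction, which explains the one-sided quantile.

\begin{Corollary}[Necessity of a Strong First Stage]\label{cor}
Fix $0<\Gamma\le\infty$, and consider a sequence that satisfies Assumption \ref{a2} and $N/T\to\infty$. For either class $\cG$ or $\cP$, $\sqrt{NT}\,\cR$ is bounded if and only if $\liminf I/T>0$. In that case $\sqrt{NI}\,\cR(\cG)\to\Phi^{-1}(0.975)$.
\end{Corollary}

When $Z_t$ is linear, $I/T$ is the finite-sample version of the quantity $Q$ in Assumption 3.5 of CFHW. So in this setting no estimator can do without that assumption, and none can improve on the variance of their second step.

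\begin{Remark}[Bias Correction]
Let $\Gamma>0$ be fixed, $T\le N$, $\log N\lesssim\sqrt T$ and $I\lesssim T^2/N$. Theorem \ref{T1} gives $\cR\asymp1/T$, which is the order of the FE bias. In stationary panels this bias can be removed analytically or by the jackknife \citep{HK02,DJ15}. Here no correction reduces its worst-case order. \qed
\end{Remark}

\begin{Remark}[Past Outcomes as Instruments]
The definition of $I$ uses only the history of $D$, but the lower bounds cover procedures that use past outcomes in any way. Past outcomes can be informative in a particular model with strong feedback. The theorems concern guarantees that hold over the class. \qed
\end{Remark}

\subsection{Confidence Sets under Weak Identification}\label{sec:cs}
CFHW suggest Anderson-Rubin statistics for weakly identified models. If $I=0$, however, every value of the effect satisfies the AB moment conditions built from the history of $D$. A quadratic condition of the type introduced by \citet{AS95} is still informative.

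Let $a_1$ and $a_2$ be unit eigenvectors for the largest and smallest eigenvalues of $\mathrm{Var}(AD)$. With $\widehat{\mathrm{Var}}$ the unbiased sample variance over $i$, define
\begin{equation}\label{quad}
\widehat q(\vartheta)=\widehat{\mathrm{Var}}\{a_1^\top A(Y_i-\vartheta D_i)\}-\widehat{\mathrm{Var}}\{a_2^\top A(Y_i-\vartheta D_i)\}.
\end{equation}

\begin{Theorem}[Size of Honest Confidence Sets]\label{T3}
Suppose that Assumption \ref{a2} holds and that either $\Gamma\le\Gamma_*$ or $\Gamma=\infty$. Let $\bar r=r(\Gamma)\wedge N^{-1/4}T^{-1/2}$.
\begin{enumerate}
\item[(i)] There is a confidence set, made of at most two intervals, that throughout $\cP$ covers $\theta$ with probability at least $0.95$ and has Lebesgue measure at most $C\bar r$ with probability at least $0.95$.
\item[(ii)] Every confidence set with coverage at least $0.95$ throughout $\cG$ has measure at least $c\bar r$ with probability at least $0.8$ in the member of $\cG$ where $\theta=0$, $\gamma=0$ and $D$ is independent of $(\alpha,\vps)$.
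\end{enumerate}
\end{Theorem}

The set in (i) is either the interval from Theorem \ref{T1} or $\{\vartheta:|\widehat q(\vartheta)|\le C/\sqrt N\}$. The rate $N^{-1/4}$ is familiar from models identified only at second order \citep{Sa83}. Part (ii) shows that the cost of allowing for feedback is paid even when there is none.

\section{Staggered Policy Adoption}\label{sec:stag}
Suppose that $D_t\in\{0,1\}$ is nondecreasing in $t$, and let $F_t=\E D_t$. Define
$$p_t=\frac1{T-t}\sum_{s>t}\frac{F_s-F_t}{1-F_t},$$
with $p_t=0$ if $F_t=1$. This is the share of the remaining periods that a unit untreated at $t$ expects to spend in treatment.

Here knowledge of $\mu$ is not needed to attain the AB variance. Following the cross-fitting scheme of CFHW, split an even number of units into halves. In one half, estimate $p_t$ by the corresponding average $\widehat p_t$ over the units untreated at $t$, or by zero if there are none. In the other half, compute $\widehat\theta(V)$ with $V_{it}=c_t\widehat p_tD_{it}$. Let $\widehat\theta_{SS}$ be the average over the two orderings.

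\begin{Proposition}[Information under Staggered Adoption]\label{stag}
We have
$$Z_t=c_tp_t(D_t-F_t),\qquad I=\sum_{t=1}^{T-1}c_t^2p_t^2F_t(1-F_t).$$
If all units that ever adopt do so within $L$ consecutive periods, then $I\le(L-1)/4$. If $NI/T\to\infty$, then $\sqrt{NI}(\widehat\theta_{SS}-\widehat\theta_{AB})\to0$ in probability, uniformly over $\cP$.
\end{Proposition}

The instrument $Z_t$ compares the future outcome changes of units that may still adopt with those of units that have already adopted. All of $I$ therefore comes from using earlier adopters as controls. Such comparisons are known to be sensitive to effects that vary over time \citep{GB21}.

\begin{Example}[Uniform Adoption]
Let $F_t=t/(T+1)$. Then $p_t=1/2$, and $\sum_tD_t$ is uniform on $\{0,\dots,T\}$. Using $W=\sum_t\mathrm{Var}(D_t)-T^{-1}\mathrm{Var}(\sum_tD_t)$, we obtain
$$I=\frac{T(T-1)}{24(T+1)},\qquad W=\frac{(T+2)(T-1)}{12(T+1)},\qquad\frac WI=2+\frac4T .$$
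By Corollary \ref{cor}, if $N/T\to\infty$, any fixed $\Gamma>0$ raises the best attainable variance in $\cG$ to $1/(NI)$, about twice its value $1/(NW)$ under strict exogeneity. For comparison, a regressor that is i.i.d.\ over time has $Z_t=c_t\wD_t$, so that $W/I\to1$ as $T\to\infty$. \qed
\end{Example}

\begin{Example}[Short Rollout]
Let $T$ be a multiple of four and $2\le L\le T/4$. A unit never adopts with probability $1/2$, and otherwise adopts at a date uniform on $\{T/2+1,\dots,T/2+L\}$. The first and last quarters of the sample give $W\ge T/32$. At $t=T/2+j$ with $0<j<L$, we have $F_t=j/(2L)$ and $p_t\ge(L-j)/(4L)$, so $I\asymp L$. With unrestricted feedback and $NL\ge T\log^2(NT)$, Theorem \ref{T1} gives $\cR\asymp(NL)^{-1/2}$. The length of the rollout takes the place of the length of the panel. \qed
\end{Example}

\begin{Proposition}[Simultaneous Adoption]\label{block}
Let $T$ be even and $D_t=G\,\mathbf 1(t>T/2)$, where $G$ is Bernoulli$(1/2)$. Then $I=0$, and for $N$ above an absolute constant,
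$$\cR\{\cG(\mu,\infty)\}\asymp(T\log N)^{-1/2}.$$
\end{Proposition}

Normality of the errors thus identifies the effect in the two-group design under arbitrary feedback. The rate in $N$ is only logarithmic, as in normal deconvolution \citep{CH88}.

\section{Concluding Remarks}\label{sec:conc}
For a bounded predetermined regressor with within variation of order $T$, the distance to the martingales governs what can be learned. When $I$ has order $T$, $\Gamma>0$ is fixed and $N/T\to\infty$, the optimally instrumented AB estimator is minimax under normal errors, constant included. When $I$ is smaller, no method restores the rate $\sqrt{NT}$ without further restrictions on the feedback.

Three questions remain open. We have not found the exact logarithmic factor for general $\mu$ when $\Gamma>\Gamma_*$ and $NI<T\log^2(NT)$. Our upper bounds use knowledge of $\mu$, apart from Proposition \ref{stag}. Finally, matching upper bounds with several regressors, including a lagged outcome with unknown coefficient, would need joint rank conditions that we have not studied.

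\appendix
\section{Technical Proofs}

\subsection{Auxiliary Results}\label{aux}
\subsubsection{The Segal-Bargmann transform}
Let $x$ and $\eta$ be independent standard normal vectors in $\mathbb R^{T+1}$, and let $\mathrm i=\sqrt{-1}$. For real $f$ with $\E f(x)^2<\infty$, define the entire function
$$\cS f(\omega)=\E\{f(x)\exp(\omega^\top x-\omega^\top\omega/2)\},\qquad\omega\in\mathbb C^{T+1}.$$
The map $\cS$ sends products of monic Hermite polynomials to the corresponding monomials and commutes with a change of sign of the argument. We use two classical facts \citep{Ba61}:
\begin{equation}\label{SB}
\E f(x)^2=\E\big|\cS f\{(x+\mathrm i\eta)/\sqrt2\}\big|^2,\qquad(\cS^{-1}p)(x)=\E_\eta\,p(x+\mathrm i\eta)\ \text{ for polynomials }p .
\end{equation}
For real $a$, put $f^{[a]}(y)=f(y+a)\exp(-a^\top y-|a|^2/2)$. If a random vector has density $f$ with respect to the standard normal law, subtracting $a$ gives it density $f^{[a]}$. A change of variables and the Cauchy-Schwarz inequality give
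\begin{equation}\label{shift}
\cS f^{[a]}(\omega)=e^{-\omega^\top a}\cS f(\omega),\qquad\|f^{[a]}\|_2^2=\E\{f(x)^2e^{-a^\top x+|a|^2/2}\}\le e^{3|a|^2/2}\|f\|_4^2 .
\end{equation}

\subsubsection{Moment bounds}
If $h_t$ is bounded and $\mathcal F_t$-measurable for each $t$, then throughout $\cP$,
\begin{equation}\label{mom}
\E h^\top\vps=0,\qquad\E(h^\top\vps)^2\le\sqrt3\,\E|h|^2,\qquad\E(h^\top\vps)^4\le C\,\E|h|^4 .
\end{equation}
The last bound follows from Rosenthal's inequality for martingale differences $X_t=h_t\vps_t$, namely $\E(\sum X_t)^4\le C[\E\{\sum\E(X_t^2\mid\mathcal F_t)\}^2+\sum\E X_t^4]$ \citep[Theorem 2.12]{HH80}. By conditioning, \eqref{mom} also holds if $h$ is independent of $\vps$.

For i.i.d.\ pairs $(u_i,v_i)$ of mean-zero vectors, write
\begin{equation}\label{cov}
\widehat C(u,v):=\frac1{N-1}\sum_i(u_i-\bar u)^\top v_i=\frac1N\sum_iu_i^\top v_i-\frac1{N(N-1)}\sum_{i\ne j}u_i^\top v_j .
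\end{equation}
Two summands of the last sum are uncorrelated unless they involve the same two units. So the last term has $L^2$ norm at most $2\|u_1^\top v_2\|_2/N$.

\subsection{Proofs for Section \ref{sec:lf}}

\begin{proof}[Proof of Proposition \ref{dist}]
Let $w=A^\top Z$. Then $w_t$ is $\cD_t$-measurable, $\E w=0$, $\sum_tw_t=0$ and $\E|w|^2=I$. Put $M^*=\wD-w$ and $M_0^*=0$. Since $AM^*=A\wD-Z$, we have $\E_t(AM^*)_t=0$, that is, $M_t^*=(T-t)^{-1}\sum_{s>t}\E_tM_s^*$. Backward induction shows that $M^*$ is a martingale. For any square integrable martingale $M$, $\sum_t\E(w_tM_t)=\E(M_T\sum_tw_t)=0$. Hence
$$\sum_t\E(\wD_t-M_t)^2=I+\sum_t\E(M^*_t-M_t)^2,$$
which proves the first claim.

The sum $\sum_{s\ge t}w_s=-\sum_{s<t}w_s$ is $\cD_{t-1}$-measurable. Applying $\E_t-\E_{t-1}$ to $\sum_{s\ge t}\wD_s=\sum_{s\ge t}(M_s^*+w_s)$ therefore gives
$$M_t^*-M_{t-1}^*=(\E_t-\E_{t-1})\frac1{T-t+1}\sum_{s\ge t}D_s\in[-1,1].$$
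Let $M$ be $M^*$ stopped at the first time $\sigma$ at which $|M^*_t|\ge K$. The first two bounds in \eqref{bm} follow. On $\{\sigma\ge t\}$ we have $M_t=M_t^*$. On $\{\sigma<t\}$, the bound $|\wD_t|\le1$ and Jensen's inequality give
$$(\wD_t-M_t)^2\le(|M_\sigma^*|+1)^2,\qquad\E\{(\wD_t-M_t^*)^2\mid\cD_\sigma\}\ge(|M_\sigma^*|-1)^2 .$$
Since $|M_\sigma^*|\ge K$, the third bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Constants in this proof depend only on $K$. Expectations and norms are under $\Pi$, enlarged by the independent vector $\eta$, and $\cS$ acts on $x$ with $D$ fixed. We compute $\E_u$ with regular conditional distributions. Put $\bar\delta=\delta\sqrt T$. Let $\nu=1/2$ if $M$ moves only at one nonrandom date, and $\nu=1$ otherwise, so that the hypothesis is $m^\nu\bar\delta\le c$.

\underline{Step 1: A generating function.} Let $d_u=M_u-M_{u-1}$. For $\omega\in\mathbb C^{T+1}$ put
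$$S_u(\omega)=\omega_0+\dots+\omega_{u-1},\qquad y_u=\delta d_uS_u(\omega),\qquad U_t(\omega)=\sum_{u=1}^ty_u .$$
Exchanging sums gives $U_T(\omega)=\delta\,\omega^\top H$. The construction uses the function
$$\psi(y)=y+y\coth y=e^y\,\frac y{\sinh y},\qquad\psi(0)=1 .$$
Its odd part is linear, and $e^{-y}\psi(y)$ is even. For small $\omega$ define $\Lambda_t(\omega)=\prod_{u\le t}\psi(y_u)/\E_{u-1}\psi(y_u)$, with $\Lambda_0=1$. This is a $(\cD_t)$-martingale, and it involves only $\omega_0,\dots,\omega_{t-1}$. Because $\E_{u-1}y_u=0$,
\begin{equation}\label{even}
\Lambda_t(\omega)=e^{U_t(\omega)}\Psi_t(\omega),\qquad\Psi_t(\omega)=\prod_{u\le t}\frac{y_u/\sinh y_u}{\E_{u-1}(y_u\coth y_u)}=\Psi_t(-\omega).
\end{equation}
If $\Lambda_T$ were the transform of a density, \eqref{shift} would make $x-\delta H$ exactly symmetric. Since $\Lambda_T$ can have poles, we truncate its Taylor series and then restore positivity.

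\underline{Step 2: Taylor coefficients.} Let $Q_t=\sum_{u\le t}(d_u^2+\E_{u-1}d_u^2)$, and for $1\le t\le T$ let
$$\rho_t(\omega)=6\Big\{\max_{0\le s<t}|U_s(\omega)|+\delta\sqrt{2+Q_{t-1}}\,\max_{u\le t}|S_u(\omega)|\Big\}.$$
This is a seminorm in $\omega$. It is nondecreasing in $t$ and depends only on $\omega_0,\dots,\omega_{t-1}$ and $D_1,\dots,D_{t-1}$. Since $|d_t|\le1$, we have $|U_t|\le\rho_t/6$ and $Q_t\le2+Q_{t-1}$.

For complex $|y|\le1/2$, both $y/\sinh y$ and $y\coth y$ are within $|y|^2$ of $1$. If $\rho_t(\omega)\le3$, then $\delta|S_u(\omega)|\le1/2$ for all $u\le t$. Hence $\Lambda_t$ is analytic there, and
$$|\Lambda_t(\omega)|\le\exp\Big\{|U_t|+2\delta^2Q_t\max_{u\le t}|S_u|^2\Big\}\le e .$$
Let $\Lambda_{t,k}$ be the homogeneous Taylor term of degree $k$. Then $\Lambda_{t,0}=1$, and Cauchy's estimate for $s\mapsto\Lambda_t(s\omega)$ gives, for every $\omega$,
\begin{equation}\label{cauchy}
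|\Lambda_{t,k}(\omega)|\le e\{\rho_t(\omega)/3\}^k\le\rho_t(\omega)^k,\qquad k\ge1 .
\end{equation}
On a nonrandom neighborhood of zero, $\Lambda_t$ is bounded by a nonrandom constant. By Cauchy's formula, its Taylor coefficients are therefore bounded $(\cD_t)$-martingales. They are real.

Next we bound $\rho:=\rho_T(x+\mathrm i\eta)\le\rho_T(x)+\rho_T(\eta)$. For all $t$, $\E_t(Q_T-Q_{t-1})\le b:=2+2(K+1)^2$. For integer $p$, $Q_T^p$ is at most $p!$ times the sum over $t_1\le\dots\le t_p$ of the products of the corresponding increments. Conditioning successively gives $\E Q_T^p\le p!\,b^p$. If $\nu=1/2$, we have simply $Q_T\le2$. Given $x$, $U_t(x)$ is a martingale in $t$. Given $D$, $U_T(x)$ is normal with variance $\delta^2|H|^2\le C\bar\delta^2$. Doob's inequality thus yields, for $p\ge2$,
$$\big\|\max_s|U_s(x)|\big\|_p\le C\bar\delta\sqrt p,\qquad\big\|\max_u|S_u(x)|\big\|_p\le C\sqrt{Tp}.$$
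As $Q_T$ is independent of $x$, we obtain $\|\rho\|_p\le C\bar\delta p^\nu$. For $c$ small enough, the exponential series gives $\|e^\rho\|_4\le C$, and for $2\le k\le m+1$,
\begin{equation}\label{rho}
\|(5\rho)^k\|_4\le(C\bar\delta k^\nu)^k\le(C\bar\delta k)^2e^{-2(k-2)}\le C'\bar\delta^2e^{-k}.
\end{equation}

\underline{Step 3: A probability density.} Define
$$f_t=\cS^{-1}\sum_{k=0}^m\Lambda_{t,k}=\sum_{k=0}^m\E_\eta\Lambda_{t,k}(x+\mathrm i\eta).$$
Then $f_0=1$, $f_t$ is a real function of $(x_0,\dots,x_{t-1},D_1,\dots,D_t)$, and $\E(f_t-f_{t-1}\mid x,\cD_{t-1})=0$. The terms of degree zero and one in \eqref{even} give
\begin{equation}\label{first}
\E(f_T\mid D)=1,\qquad\E(f_Tx_t\mid D)=\delta H_t .
\end{equation}
By \eqref{cauchy}, $|f_t-1|\le V_t:=\sum_{k=1}^m\E_\eta\rho_t(x+\mathrm i\eta)^k$. The sequence $V_t$ is nondecreasing, and $V_t$ depends only on $(x_0,\dots,x_{t-1},D_1,\dots,D_{t-1})$. Put
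$$\bar f=1+\sum_{t=1}^T\mathbf 1(V_t\le1/4)(f_t-f_{t-1}),\qquad f=\bar f-\E(\bar f\mid D)+1 .$$
The function $\bar f$ equals $f_t$ at the last $t$ with $V_t\le1/4$, or $1$ if there is none. So $|\bar f-1|\le1/4$ and $1/2\le f\le3/2$. We take $f$ as the $\Pi$-density of the required law.

Since $\E(f\mid D)=1$, the regressor has law $\mu$. Given $(x,\cD_t)$, the summands of $\bar f$ with index above $t$ have mean zero. Hence $\E(f\mid x,\cD_t)$ does not involve $x_t,\dots,x_T$. This proves (i).

Next, $|\bar f-f_T|\le2V_T\mathbf 1(V_T>1/4)$. With $\bar\rho=(\E_\eta\rho^{m+1})^{1/(m+1)}$ we have $V_T\le\sum_{k=1}^m\bar\rho^k$. Since $\sum_{k\ge1}5^{-k}=1/4$, the event $V_T>1/4$ forces $5\bar\rho>1$, and then $V_T\le(5\bar\rho)^{m+1}/4$. By \eqref{first}, $f-f_T=(\bar f-f_T)-\E(\bar f-f_T\mid D)$. So \eqref{rho} gives
\begin{equation}\label{err}
\|f-f_T\|_4\le\|(5\rho)^{m+1}\|_4\le C\bar\delta^2e^{-m}.
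\end{equation}
Together with \eqref{first} and $|H_t|\le2(K+1)$, this proves (iv).

\underline{Step 4: Symmetry.} The density of $(\xi,D)$ is $g=f^{[\delta H]}$. Let $g_T=f_T^{[\delta H]}$. Since $|\delta H|\le C$, \eqref{shift} and \eqref{err} give $\|g-g_T\|_2\le C\bar\delta^2e^{-m}$. Also
$$\cS g_T=\sum_{j=0}^m\sum_{l=0}^\infty\Lambda_{T,j}\frac{(-U_T)^l}{l!}.$$
By \eqref{even}, the terms with $j+l\le m$ form the Taylor polynomial of $\Psi_T$ of degree $m$, which is even. By \eqref{cauchy} and $|U_T|\le\rho_T$, the other terms have total modulus at most
$$\rho_T^{m+1}e^{\rho_T}\sum_{j=0}^m\frac1{(m+1-j)!}\le2\rho_T^{m+1}e^{\rho_T}.$$
The isometry in \eqref{SB}, applied given $D$, now yields
$$\|g_T(x,D)-g_T(-x,D)\|_2\le4\|\rho^{m+1}\|_4\|e^\rho\|_4\le C\bar\delta^2e^{-m}.$$
This proves (ii). Finally, $\cS g_T$ has constant term $1$ and no linear term, and its term of degree $k$ has modulus at most $e\rho_T^k$. So $|\cS g_T-1|\le e\sum_{k=2}^m\rho_T^k+2\rho_T^{m+1}e^{\rho_T}$. By \eqref{SB} and \eqref{rho}, $\|g_T-1\|_2\le C\bar\delta^2$, which proves (iii).
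\end{proof}

\subsection{Proofs for Sections \ref{sec:rates} and \ref{sec:cs}}

\subsubsection{The least favorable models}\label{models}
Fix $K\ge2$ and $0<\tau<1$. Constants in this subsection may depend on both. Take $M$ from \eqref{bm}, and put
$$v=(0,\wD_1-M_1,\dots,\wD_T-M_T),\qquad\lambda=\frac{K+1}{(K-1)\sqrt{1-\tau^2}},\qquad m=\lceil2\log(NT)\rceil .$$
Suppose that, for a small enough $c$,
\begin{equation}\label{adm}
0\le\delta\le c\,(\Gamma\wedge\Gamma_*)/T .
\end{equation}
Then Lemma \ref{key} applies with $\delta/\tau$ in place of $\delta$. Draw $(x,D)$ from the resulting law, draw an independent standard normal vector $x'$, and let $\zeta=\tau x+\sqrt{1-\tau^2}\,x'$. Define the model $P_\delta$ by
$$\theta=\delta,\qquad\gamma_t=-\delta\E D_t,\qquad\alpha=-\zeta_0,\qquad\vps_t=\zeta_t .$$
Define $P_{-\delta}$ by changing the signs of $\theta$, $\gamma$, $\alpha$ and $\vps$. Part (i) of the lemma gives the required distributions. Since $Te^{-m}\le1$, part (iv) gives $|\E(D_s\vps_t)|\le C\delta$. So Assumption \ref{a1}(iii) holds under \eqref{adm}, and $P_{\pm\delta}\in\cG$. Under $P_0$, $D$ is independent of $(\alpha,\vps)$.

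We have $\tau x=\tau\xi+\delta H$ and $H_t-H_0=-M_t$. Under $P_{\pm\delta}$, the outcomes can therefore be written as
$$Y_t=y_t-y_0,\qquad y=\pm\delta v+\sqrt{1-\tau^2}\,x'\pm\tau\xi .$$
Let $B_\theta$ be the law of $N$ independent copies of $(D,\theta v+\sqrt{1-\tau^2}\,x')$. We compare the data with this normal experiment in two ways.

\begin{enumerate}
\item[(A)] For each unit, add $\tau\xi$, with $\xi$ drawn from its conditional law given $D$, and form the differences $y_t-y_0$. This single randomization maps $B_\delta$ to the data law under $P_\delta$. By (ii), it maps $B_{-\delta}$ to within total variation $CNe^{-m}\le C/N$ of the data law under $P_{-\delta}$.
\item[(B)] Add instead $\tau$ times an independent standard normal vector. This randomization does not depend on $\theta$. By (iii), it maps $B_\theta$ to within total variation $C\sqrt N\theta^2T$ of the data law under $P_\theta$. Here we use that squared Hellinger distance is subadditive over products, is at most the chi-square divergence, and is at least $\mathrm{TV}^2$.
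\end{enumerate}

Given $D_1,\dots,D_N$, the family $B_\theta$ is a normal location model with precision $\mathcal I=\sum_i|v_i|^2/(1-\tau^2)$, and $\E\mathcal I\le\lambda^2NI$ by \eqref{bm}. Consider $J$ equally likely values of $\theta$ spaced $2\delta$ apart. The most likely value is the best guess, and it is correct with conditional probability $1/J+(1-1/J)\{2\Phi(\delta\sqrt{\mathcal I})-1\}$. By concavity in $\mathcal I$, every rule is correct with probability at most
\begin{equation}\label{guess}
1/J+(1-1/J)\{2\Phi(\lambda\delta\sqrt{NI})-1\}.
\end{equation}
If $\cR(\cG)<\delta$, rounding an estimator identifies each such value with probability at least $0.95$. Taking the values $\pm\delta$ and using (A), we obtain under \eqref{adm}
\begin{equation}\label{two}
\cR(\cG)<\delta\ \Longrightarrow\ 0.95\le\Phi(\lambda\delta\sqrt{NI})+C/N .
\end{equation}
Taking the values $0,2\delta,\dots,2(J-1)\delta$ and using (B), we obtain, if $2J\delta$ satisfies \eqref{adm},
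\begin{equation}\label{many}
\cR(\cG)<\delta\ \Longrightarrow\ 0.95\le1/J+2\Phi(\lambda\delta\sqrt{NI})-1+CJ^2\sqrt N\delta^2T .
\end{equation}

We also use the \emph{exogenous models} in $\cG$, which have $\gamma=0$ and $D$ independent of $(\alpha,\vps)$. Even with the $\alpha_i$ observed, the Kullback-Leibler divergence between two of them is at most $NT(\theta-\theta')^2/2$. By Pinsker's inequality, their total variation distance is at most $|\theta-\theta'|\sqrt{NT}/2$.

\subsubsection{The estimators}\label{est}
Let $w=A^\top Z$. Then $\widehat\theta_{AB}-\theta=\widehat C(w,\vps)/\widehat C(w,\wD)$. We have $\E w^\top\wD=\E|w|^2=I$ and $|\wD|^2\le T$. By \eqref{mom} and \eqref{cov}, uniformly over $\cP$,
\begin{equation}\label{AB}
\widehat C(w,\wD)=I+O_\P\big(\sqrt{IT/N}\big),\qquad\widehat C(w,\vps)=\frac1N\sum_iw_i^\top\vps_i+O_\P\big(\sqrt I/N\big)=O_\P\big(\sqrt{I/N}\big).
\end{equation}
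In $\cG$, $w^\top\vps$ has variance exactly $I$. Its fourth moment is at most $CTI$, because $|w|^2\le4T$. Lyapunov's theorem gives, along any sequence of models in $\cG$ with $NI/T\to\infty$,
\begin{equation}\label{clt}
\sqrt{NI}(\widehat\theta_{AB}-\theta)\to\mathrm N(0,1)\quad\text{in distribution.}
\end{equation}

Let $\dot D=A^\top A\wD$. Then $\widehat\theta_{FE}-\theta=\widehat C(\dot D,\vps)/\widehat C(\dot D,\wD)$, and
$$\dot D^\top\vps=\sum_t\wD_t\vps_t-\Big(\frac1T\sum_s\wD_s\Big)\sum_t\vps_t .$$
By \eqref{mom} this variable has $L^2$ norm at most $C\sqrt T$. Its mean is $-T^{-1}\sum_{s>t}\E(D_s\vps_t)$, which is at most $\Gamma$ in absolute value. Hence
\begin{equation}\label{FE}
\widehat C(\dot D,\wD)=W+O_\P\big(T/\sqrt N\big),\qquad\widehat C(\dot D,\vps)=O_\P\big((\Gamma\wedge\sqrt T)+\sqrt{T/N}\big).
\end{equation}

\begin{Lemma}[The Quadratic Moment]\label{qlem}
Suppose that $I\le\kappa T/54$. Uniformly over $\cP$, $\widehat q(\theta+h)=\widehat q(\theta)-2\widehat kh+\widehat\ell h^2$, where
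$$\widehat q(\theta)=O_\P(N^{-1/2}),\qquad\widehat k=k+O_\P\big(\sqrt{T/N}\big),\qquad\widehat\ell=\ell+O_\P\big(T/\sqrt N\big),$$
for nonrandom $k$ and $\ell$ with $|k|\le C\sqrt T$ and $\ell\ge cT$.
\end{Lemma}

\begin{proof}
The errors are uncorrelated with constant variance, so $a_1^\top A\vps$ and $a_2^\top A\vps$ have equal variances. Their fourth moments are bounded by \eqref{mom}, and $|a_j^\top A\wD|\le\sqrt T$. Expanding \eqref{quad} and using \eqref{cov} gives every claim except the bound on $\ell$, which is the difference between the extreme eigenvalues $\ell_{\max}$ and $\ell_{\min}$ of $\mathrm{Var}(AD)$.

Take $M$ from \eqref{bm} with $K=2$. Divide the periods into at most $J=\lceil54/\kappa\rceil$ consecutive blocks of length at most $\lceil T/J\rceil$. Let $M'_t$ be the value of $M$ at the start of the block containing $t$. Martingale increments are orthogonal, so $\sum_t\E(M_t-M'_t)^2\le(T/J)\E M_T^2\le9T/J$. Hence $\E|A\wD-AM'|^2\le18I+18T/J\le2\kappa T/3$. The vector $AM'$ lies in a fixed subspace of dimension at most $J$, and therefore $\kappa T\le W\le J\ell_{\max}+2\kappa T/3$. Since $\ell_{\min}\le W/(T-1)\le1$, we get $\ell\ge\kappa T/(3J)-1\ge cT$.
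\end{proof}

\subsubsection{The theorems}
\begin{proof}[Proof of Theorem \ref{T1}]
Take $K=2$, $\tau=1/2$ and $\delta=c\min\{(NI)^{-1/2},(\Gamma\wedge\Gamma_*)/T\}$. For small $c$, the inequality on the right of \eqref{two} fails, so $\cR(\cG)\ge\delta$. Two exogenous models give $\cR(\cG)\ge c(NT)^{-1/2}$. The larger of these two bounds is at least a constant times $r(\Gamma\wedge\Gamma_*)$.

By \eqref{FE} and Assumption \ref{a2}, the error of $\widehat\theta_{FE}$ is at most $C\{(NT)^{-1/2}+(\Gamma\wedge\sqrt T)/T\}$ with probability at least $0.95$. By \eqref{AB}, there is $C_0$ such that the error of $\widehat\theta_{AB}$ is at most $C(NI)^{-1/2}$ with probability at least $0.95$ whenever $NI\ge C_0T$. If $NI<C_0T$, the bound for FE is already $\lesssim T^{-1/2}\lesssim(NI)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $s=(NI)^{-1/2}$. The hypothesis implies that $NI/T\to\infty$, and hence that $N\to\infty$. It also implies that every fixed multiple of $s$ eventually satisfies \eqref{adm}, for any fixed $K$ and $\tau$.

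\underline{Lower bounds.} Let $0<h<\Phi^{-1}(0.95)$. Choose $K$ large and $\tau$ small, so that $\Phi(\lambda h)<0.95$. Then \eqref{two} with $\delta=hs$ shows that eventually $\cR(\cG)\ge hs$.

Now let $\sqrt NI/T\to\infty$ and $0<h<\Phi^{-1}(0.975)$. Choose $K$, $\tau$ and $J$ so that $1/J+2\Phi(\lambda h)-1<0.95$. Since $\sqrt Ns^2T=T/(\sqrt NI)\to0$, \eqref{many} shows that eventually $\cR(\cG)\ge hs$.

\underline{Upper bounds.} By \eqref{clt}, $\limsup\cR(\cG)/s\le\Phi^{-1}(0.975)$.

Now let $\sqrt NI/T\to0$. Then Lemma \ref{qlem} applies eventually, and $N^{-1/4}T^{-1/2}=o(s)$. Work on the event $\widehat\ell>0$, whose probability tends to one. Let $\widehat\vartheta=\theta+\widehat k/\widehat\ell$ be the minimizer of $\widehat q$, and put $\widehat b=[\max\{-\widehat q(\widehat\vartheta),0\}/\widehat\ell\,]^{1/2}$. Both are observable. Since $-\widehat q(\widehat\vartheta)/\widehat\ell=(\widehat\vartheta-\theta)^2-\widehat q(\theta)/\widehat\ell$, the lemma gives
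$$\big|\widehat b-|\widehat\vartheta-\theta|\big|\le\big(|\widehat q(\theta)|/\widehat\ell\,\big)^{1/2}=o_\P(s),\qquad\widehat\vartheta-\theta=k/\ell+O_\P\{(NT)^{-1/2}\}=k/\ell+o_\P(s).$$
Fix $h>h'>\Phi^{-1}(0.95)$ and define
$$\widehat\theta=\widehat\vartheta+\mathbf 1(\widehat b>h's)\,\widehat b\,\operatorname{sign}(\widehat\theta_{AB}-\widehat\vartheta).$$
Take any sequence of models in $\cG$, and pass to a subsequence along which $k/(\ell s)\to b\in[-\infty,\infty]$. On the event $\widehat b\le h's$, the error is at most $h's+o_\P(s)$. The complementary event has vanishing probability unless $|b|\ge h'$. On that event the error is $o_\P(s)$ unless $\widehat\theta_{AB}-\widehat\vartheta$ and $\theta-\widehat\vartheta$ have different signs. For $|b|\ge h'$, \eqref{clt} shows that the signs differ with limiting probability $\Phi(-|b|)\le\Phi(-h')$. Hence $\limsup\sup_{\cG}\P(|\widehat\theta-\theta|>hs)\le\Phi(-h')<0.05$.
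\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $a_N=(\Gamma\wedge\Gamma_*)\sqrt{N/T}=\min\{\Gamma\sqrt{N/T},\sqrt N/\log(NT)\}$, which diverges. Theorem \ref{T1} gives $\min\{\sqrt{T/I},a_N\}\lesssim\sqrt{NT}\,\cR\lesssim\sqrt{T/I}$ for both classes, which proves the equivalence. If $\liminf I/T>0$, then $a_N\sqrt{I/T}\to\infty$ and $\sqrt NI/T\to\infty$, so Theorem \ref{T2} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Theorem \ref{T1} provides an interval of length at most $Cr(\Gamma)$. This is enough if $r(\Gamma)\le N^{-1/4}T^{-1/2}$. It is also enough if $I>\kappa T/54$, because then $r(\Gamma)\lesssim(NT)^{-1/2}$. Otherwise use $\{\vartheta:|\widehat q(\vartheta)|\le C_1/\sqrt N\}$. By Lemma \ref{qlem}, this set has the required coverage for large $C_1$, and $\widehat\ell\ge cT$ with probability at least $0.95$. The set is a union of at most two intervals. On the event $\widehat\ell\ge cT$, completing the square bounds their total length by $2\{2C_1/(\sqrt N\widehat\ell)\}^{1/2}\lesssim N^{-1/4}T^{-1/2}$.

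(ii) Take $K=2$, $\tau=1/2$ and $\delta_0=c\min\{(NI)^{-1/2},\Gamma/T,N^{-1/4}T^{-1/2}\}$. If $\Gamma\le\Gamma_*$, then $P_\theta\in\cG$ for $|\theta|\le\delta_0$ by \eqref{adm}. If $\Gamma=\infty$, construct $P_\theta$ with $m=1$. This is allowed because $\delta_0\sqrt T\le c$. Assumption \ref{a1}(iii) is then vacuous, and comparison (B) is unchanged. In both cases $\mathrm{TV}(B_\theta,B_0)\le\lambda|\theta|\sqrt{NI}$ by Pinsker's inequality. So by (B), for small $c$, the data laws under $P_\theta$ and $P_0$ are within total variation $0.05$.

We now integrate over $\theta$, as in \citet{Pr61}. Under $P_0$, a confidence set with the stated coverage contains each $\theta\in[-\delta_0,\delta_0]$ with probability at least $0.9$. By Fubini's theorem, the part of this interval that it misses has expected measure at most $0.2\delta_0$. By Markov's inequality, the set has measure at least $\delta_0$ with probability at least $0.8$. The exogenous models give the same conclusion with $\delta_0=c(NT)^{-1/2}$. The larger of the two values of $\delta_0$ is at least a constant times $\bar r$.
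\end{proof}

\subsection{Proofs for Section \ref{sec:stag}}

\begin{proof}[Proof of Proposition \ref{stag}]
If $D_t=1$, then $(AD)_t=0$. If $D_t=0$, the whole history is zero and $\E_t(AD)_t=-c_tp_t$. So $\E_t(AD)_t=-c_tp_t(1-D_t)$, and centering gives $Z_t$ and $I$. Before the first possible adoption date $F_t=0$, and from the last one onward $p_t=0$. Hence at most $L-1$ terms of $I$ are nonzero, and each is at most $1/4$.

Let $n_t$ be the number of units in the first half that are untreated at $t$. It is binomial with parameters $N/2$ and $1-F_t$, so
$$\E(\widehat p_t-p_t)^2\le\E\frac2{n_t+1}\le\frac4{N(1-F_t)} .$$
The estimator is unchanged if its instrument is replaced by $\widehat Z_t=c_t\widehat p_t(D_t-F_t)$. Let $\Delta^2$ be the expectation of $|\widehat Z-Z|^2$ for a new unit, given the first half. Then $\Delta^2=O_\P(T/N)=o_\P(I)$. Given the first half, $\E(\widehat Z-Z)^\top A\wD=\E(\widehat Z-Z)^\top Z$. By \eqref{mom} and \eqref{cov}, replacing $Z$ by $\widehat Z$ in the second half changes the numerator in \eqref{AB} by $O_\P(\Delta/\sqrt N)=o_\P(\sqrt{I/N})$. It changes the denominator by $O_\P(\Delta\sqrt I+\Delta\sqrt{T/N})=o_\P(I)$. Averaging over the two orderings shows that $\widehat\theta_{SS}$ and $\widehat\theta_{AB}$ both equal $\theta+(NI)^{-1}\sum_iw_i^\top\vps_i+o_\P\{(NI)^{-1/2}\}$.
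\end{proof}

\begin{proof}[Proof of Proposition \ref{block}]
Here $\wD$ is a martingale that moves only at date $T/2+1$, so $I=0$. For the lower bound, repeat the construction of Section \ref{models} with $M=\wD$, $m=\lceil2\log N\rceil$ and $\delta=c(T\log N)^{-1/2}$. The last sentence of Lemma \ref{key} allows this choice, and Assumption \ref{a1}(iii) is vacuous. Since $v=0$, comparison (A) shows that the data laws under $P_\delta$ and $P_{-\delta}$ are within total variation $C/N$. Hence $\cR\ge\delta$.

For the upper bound, let $X_i$ be the average outcome of unit $i$ in the second half of the periods minus that in the first half. Then $X_i$ equals a constant plus $\theta G_i+u_i$. The $u_i$ are i.i.d.\ $\mathrm N(0,4/T)$, although $u_i$ may depend on $G_i$. Define
$$\varphi(\omega,\vartheta)=\frac1N\sum_i\cos\big[\omega\{X_i-\bar X-\vartheta(G_i-\bar G)\}\big],\qquad\bar\omega=(T\log N/8)^{1/2}.$$
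Accept $\vartheta$ if $\varphi(\omega,\vartheta)>0$ for all $\omega\in[0,\bar\omega]$. The accepted set is open, and we let the estimator be its first element in a fixed enumeration of the rationals, or zero if it is empty.

On $[0,\bar\omega]$ we have $\E\cos(\omega u)=e^{-2\omega^2/T}\ge N^{-1/4}$. The function $N^{-1}\sum_i\cos(\omega u_i)-e^{-2\omega^2/T}$ vanishes at zero, and its derivative has $L^2$ norm at most $2/\sqrt{NT}$ at each $\omega$. By integration, its largest absolute value on $[0,\bar\omega]$ is $O_\P(\sqrt{\log N/N})$. The terms $\bar\omega|\bar u|$ and $|\bar G-1/2|$ obey the same bound. Hence $\theta$ is accepted with probability tending to one, uniformly over the class.

If $|\vartheta-\theta|\ge2\pi/\bar\omega$, take $\omega=2\pi/|\vartheta-\theta|$. Then $\omega(\theta-\vartheta)(G_i-1/2)=\pm\pi$ for every $i$, so
$$\varphi(\omega,\vartheta)\le-\frac1N\sum_i\cos(\omega u_i)+\bar\omega|\bar u|+2\pi|\bar G-1/2|\le-N^{-1/4}+O_\P\big(\sqrt{\log N/N}\big).$$
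The last term does not depend on $\vartheta$. With probability tending to one, all such $\vartheta$ are therefore rejected, and the estimator is within $2\pi/\bar\omega\asymp(T\log N)^{-1/2}$ of $\theta$.
\end{proof}

\end{document}
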